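# STABLE CONVEXITY OF LOCALLY COMPACT EFFICIENT SETS OF PC POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a Hilbert cube factor, how far the contractibility of a locally compact efficient point set can be improved. Let $M$ be the efficient set of a nonempty weakly compact convex set with respect to a closed convex pointed cone, and let every point of $M$ be a point of continuity (PC point). If $M$ is locally compact, separable and metrizable, then its product with the Hilbert cube is homeomorphic to a convex set. Conversely, every nonempty locally compact convex subset of $\ell_2$ and every proper CAT(0) space is homeomorphic to such an $M$. The products are classified by the shapes of compact metric spaces. In particular, the Whitehead manifold is not an efficient set of this kind, whereas some open manifolds other than $\mathbb R^n$ are, for every $n\ge5$.

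**Keywords:** PC points, efficient points, contractibility, Hilbert cube, Z-set, shape, vector optimization.

**AMS subject classification:** 90C29, 90C48, 57N20

## 1 Introduction

Consider a Hausdorff locally convex space $X$ ordered by a closed convex pointed cone $S$. The *efficient point set* of $A\subset X$ is
$$\mathrm{Min}(A,S)=\{a\in A \mid A\cap(a-S)=\{a\}\}.$$
We write $a\in \mathrm{PC}(A)$ if $a\in A$ and every net in $A$ converging weakly to $a$ converges to $a$ in $X$. Our standing assumption is

**(H)** *$A$ is nonempty and weakly compact, $A+S$ is convex, and either $\mathrm{Min}(A,S)\subset\mathrm{PC}(A)$ or $0\in\mathrm{PC}(S)$.*

Under the first alternative, Bednarczuk and Song ([4], Theorem 6) show that $\mathrm{Min}(A,S)$ is contractible, provided that $\mathrm{ri}(A+S)\neq\emptyset$ and $X$ carries a continuous increasing strictly quasiconvex function. Without a PC assumption even connectivity fails (see [10]). We ask how much more than contractibility is true.

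Let $Q=[0,1]^{\mathbb N}$ be the Hilbert cube. Call a space $Y$ *stably convex* if $Y\times Q$ is homeomorphic to a convex subset of $\ell_2$. For efficient sets which are locally compact, separable and metrizable, the answer is as follows.

* Under (H) they are stably convex (Theorem 2). This is strictly stronger than being contractible, or even an absolute retract.
* Nothing more holds after multiplication by $Q$. Every nonempty locally compact convex subset of $\ell_2$ is homeomorphic to an efficient set satisfying all the assumptions of [4], Theorem 6 (Corollary 1).

In Section 5 we deduce a classification by shapes, and show by examples that neither the factor $Q$ nor local compactness can be omitted. We do not classify efficient sets without that factor.

## 2 Efficient spaces and related notions

Apart from $X$ and its subsets, all spaces are separable and metrizable. The sign $\cong$ means "homeomorphic", and AR (ANR) means absolute (neighbourhood) retract. A closed, possibly empty subset $Z$ of a compact space $Y$ is a *Z-set* if the identity of $Y$ is a uniform limit of continuous maps into $Y\setminus Z$. We use the following classical results of Borsuk, Hanner, West, Edwards, Chapman, Anderson and Brown.

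**Theorem 1** ([5], [6], [7])

(i) *A finite union of compact ANRs is an ANR if all their nonempty intersections are ANRs. A space in which every point has an ANR neighbourhood is an ANR.*

(ii) *If $Y$ is a locally compact ANR, then $Y\times Q$ is a $Q$-manifold. If $Y$ is a compact contractible ANR, then $Y\times Q\cong Q$.*

(iii) *If there is a proper surjection with contractible fibres between two $Q$-manifolds, then they are homeomorphic. In the compact case the surjection is a uniform limit of homeomorphisms.*

(iv) *A homeomorphism between Z-sets of $Q$ extends to a homeomorphism of $Q$.*

(v) *The limit of an inverse sequence of copies of $Q$ is homeomorphic to $Q$ if the bonding maps are uniform limits of homeomorphisms.*

(vi) *Two Z-sets of $Q$ have homeomorphic complements if and only if they have the same shape.*

We order $\mathbb R^{\mathbb N}$ coordinatewise and write $\mathrm{Min}\,B$ for $\mathrm{Min}(B,\mathbb R^{\mathbb N}_+)$. An *efficient space* is a space homeomorphic to $\mathrm{Min}\,B$ for some nonempty compact convex $B\subset Q$.

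**Lemma 1** *Assume (H). If $M=\mathrm{Min}(A,S)$ is locally compact, separable and metrizable, then it is an efficient space.*

**Proof.** Weak compactness and Zorn's lemma give $A+S=M+S$.

We first check that the topology of $M$ is the weak one. This is clear if $M\subset \mathrm{PC}(A)$. Suppose that $0\in\mathrm{PC}(S)$, and let $m_\alpha\to m$ weakly in $M$. Choose a closed absolutely convex $0$-neighbourhood $U$ with $(m+U)\cap M$ compact, and $t\in(0,1)$ with $t(A-m)\subset U/2$. Write
$$m+t(m_\alpha-m)=y_\alpha+s_\alpha,\qquad y_\alpha\in M,\ s_\alpha\in S.$$
Every weak cluster point of $(y_\alpha)$ lies in $A\cap(m-S)=\{m\}$. Thus $y_\alpha\to m$ weakly, and $s_\alpha\to0$ weakly, hence strongly. So $y_\alpha$ eventually lies in the compact set $(m+U)\cap M$, where the two topologies agree. Therefore $y_\alpha\to m$ and $m_\alpha\to m$ strongly.

The dual cone $S^+$ separates the points of $X$, so it generates the weak topology of $A$. For distinct $x,y\in M$ we have $x-y\notin S$, so $f(x)<f(y)$ for some $f\in S^+$. By second countability, some sequence $(f_n)$ in $S^+$ generates the topology of $M$ and contains such an $f$ for every ordered pair $(x,y)$.

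Choose $a_n>0$ and $b_n$ so that $T=(a_nf_n+b_n)_n$ maps $A$ into $Q$. The set
$$B=(T(A)+\mathbb R^{\mathbb N}_+)\cap Q=(T(A+S)+\mathbb R^{\mathbb N}_+)\cap Q$$
is compact and convex. Each of its points lies above a point of $T(M)$, and distinct points of $T(M)$ are incomparable. Hence $\mathrm{Min}\,B=T(M)\cong M$. □

**Remark 1** Every efficient space occurs under the assumptions of [4], Theorem 6. Let $A$ be the image of $B$ under the map $x\mapsto(0,x_1/2,x_2/4,\dots)$ into $\ell_2$. It is compact and convex, so $A=\mathrm{PC}(A)$. Put $l_0(y)=y_0$, $l_n(y)=y_0+y_n$ for $n\ge1$, and
$$S=\{y\in\ell_2\mid l_n(y)\ge0\text{ for all }n\ge0\}.$$
This cone is closed and pointed, and has interior points. The function $\sum_n2^{-n}\exp l_n$ is continuous, increasing and strictly convex. Finally, $\mathrm{Min}(A,S)=\mathrm{Min}(A,\ell_2^+)\cong\mathrm{Min}\,B$.

From now on we put
$$g(x)=\sum_{n\ge1}2^{-n}x_n^2,\quad x\in Q,\qquad \Gamma=\{(x,t)\in Q\times\mathbb R\mid g(x)\le t\le2\}.$$
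The set $\Gamma$ is compact and convex, and embeds affinely in $\ell_2$.

**Lemma 2** *For every Z-set $Z\subset Q$ there is a closed set $Z'$ of extreme points of $\Gamma$ such that $Q\setminus Z$ is homeomorphic to the convex set $\Gamma\setminus Z'$.*

**Proof.** We have $\Gamma\cong Q\times[0,1]\cong Q$. The graph of $g$ is a Z-set of $\Gamma$, and it consists of extreme points because $g$ is strictly convex. Take for $Z'$ the graph of $g|_Z$ and apply Theorem 1(iv). □

## 3 Application of nerves to stable convexity of the efficient point set

Peleg [17] proved that a closed efficient set of a closed convex set in $\mathbb R^m$ is a retract of a convex set. Further results on contractibility and arcwise connectivity are given in [12], [13], [4], [23] and [14]. In this section we obtain a restriction of another kind, which concerns the efficient set at infinity.

We sweep the nerve of a cover by the level sets of a function. This idea comes from Wegner [21], and was applied to finite convex covers of a convex set in [9] and [11]. Here the cover is infinite, and the sublevel sets of $g$ on the efficient set need not be compact. Lemma 5 is designed to overcome this. We begin with a version of the nerve theorem.

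**Lemma 3** *Let $(Y_i)$ be a locally finite cover of a locally compact space $Y$ by compact sets. Assume that each nonempty finite intersection $Y_\sigma=\bigcap_{i\in\sigma}Y_i$ is an AR. Then the nerve $N$ is locally finite, and $Y\times Q\cong N\times Q$.*

**Proof.** Each $Y_i$ meets only finitely many others, so $N$ is locally finite. Let
$$W=\bigcup_\sigma Y_\sigma\times|\sigma|\subset Y\times N,$$
where $|\sigma|$ is the closed simplex spanned by $\sigma$. These pieces form a locally finite family whose nonempty finite intersections are compact ARs. By Theorem 1(i), $Y$ and $W$ are locally compact ANRs.

The projections of $W$ onto $Y$ and $N$ are proper. The fibre over $y\in Y$ is the simplex spanned by $\{i\mid y\in Y_i\}$. The fibre over a relative interior point of $|\sigma|$ is $Y_\sigma$. Theorem 1(ii) and (iii) give $Y\times Q\cong W\times Q\cong N\times Q$. □

Until Theorem 2, let $B\subset Q$ be nonempty, compact and convex, and assume that $M=\mathrm{Min}\,B$ is locally compact. The *trace* of a set is its intersection with $M$.

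Let $\mathcal F$ be the convex set of continuous strictly convex functions $f$ on $B$ such that $f(x)<f(y)$ whenever $x\le y$, $x\ne y$. It contains $g$ and the functions
$$f_{x,\lambda}(y)=g(y)+\lambda\sum_n2^{-n}(y_n-x_n)^+,\qquad x\in B,\ \lambda>0.$$
For sequences $(x^k)$ and $(y^k)$ in $B$ we have
$$x^k\to x\in M,\quad \lambda_k\to\infty,\quad f_{x^k,\lambda_k}(y^k)\le2\quad\Longrightarrow\quad y^k\to x. \tag{1}$$
Indeed, every cluster point $y$ of $(y^k)$ satisfies $y\le x$.

A *lower set* is a nonempty closed convex set $D\subset B$ which contains every point of $B$ lying below one of its points. Nonempty intersections of lower sets are lower sets. Each $f\in\mathcal F$ has a unique minimizer $\pi_D(f)$ on a lower set $D$, and it belongs to $M$. By compactness and uniqueness, $\pi_D$ is continuous for the uniform norm on $\mathcal F$.

**Lemma 4** *If a lower set $D$ has a compact trace, then this trace is an AR.*

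**Proof.** Fix a metric on $Q$. Put $R(x)=x$ for $x\in D\cap M$, and
$$R(x)=\pi_D(f_{x,\lambda(x)}),\qquad \lambda(x)=1/\mathrm{dist}(x,D\cap M),$$
for $x\in D\setminus M$. On the relatively open set $D\setminus M$ the map $R$ is continuous and satisfies $f_{x,\lambda(x)}(R(x))\le g(x)\le1$. By (1) it is also continuous at the points of $D\cap M$. Thus $D\cap M$ is a retract of the compact convex set $D$, which is an AR. □

A *cap* is a nonempty set $\{y\in B\mid f(y)\le c\}$, with $f\in\mathcal F$, whose trace is compact. Caps are lower sets, and their interiors are taken in $B$. Since $M$ is locally compact, all sufficiently small closed neighbourhoods of a point $x\in M$ have compact traces. We therefore have two sources of arbitrarily small caps with $x$ in the interior:

(a) the sets $\{f_{x,\lambda}\le2\}$ with $\lambda$ large, by (1);

(b) the sets $\{f\le f(x)+\varepsilon\}$ with $\varepsilon>0$ small, if $x=\pi_B(f)$.

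For a finite family $\sigma$ of caps, let $D_\sigma$ be its intersection, with $D_\emptyset=B$. If $D_\sigma\ne\emptyset$, let $p_\sigma\in M$ be the minimizer of $g$ on $D_\sigma$.

**Lemma 5** *There are finite families of caps $\mathcal D_1\subset\mathcal D_2\subset\cdots$, with union $\mathcal D$, such that*

(i) *the traces of the members of $\mathcal D$ form a locally finite cover of $M$;*

(ii) *if $\sigma\subset\mathcal D_k$ and $D_\sigma\neq\emptyset$, then $p_\sigma$ belongs to no member of $\mathcal D\setminus\mathcal D_k$.*

**Proof.** Choose compact sets $K_1\subset K_2\subset\cdots$ in $M$ whose interiors in $M$ cover $M$. Along with $\mathcal D_k$ we construct increasing finite sets $\Phi_k\subset\mathcal F$, and we put
$$L_k=K_k\cup\pi_B(\mathrm{co}\,\Phi_k),\qquad k\ge1.$$
These are increasing compact subsets of $M$. We require that:

1. each member of $\mathcal D_k$ is a sublevel set of a function in $\mathrm{co}\,\Phi_k$;
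2. the union $O_k$ of the interiors of the members of $\mathcal D_k$ contains $L_k$;
3. the members of $\mathcal D_k\setminus\mathcal D_{k-1}$ miss $L_{k-1}$.

Start with $\Phi_0=\{g\}$ and with $\mathcal D_0$, $L_0$, $O_0$ empty. At step $k$, the compact set $K_k\setminus O_{k-1}$ misses $L_{k-1}$. By (a), it is covered by the interiors of finitely many caps missing $L_{k-1}$. Add their defining functions to $\Phi_{k-1}$ to obtain $\Phi_k$.

The compact set $\pi_B(\mathrm{co}\,\Phi_k)\setminus O_{k-1}$ also misses $L_{k-1}$. By (b), it is covered by the interiors of finitely many caps which miss $L_{k-1}$ and are defined by functions already in $\mathrm{co}\,\Phi_k$. Adding both groups of caps to $\mathcal D_{k-1}$ completes the step.

By 2 and 3, the set $L_k$ is covered by $\mathcal D_k$ and meets no other member of $\mathcal D$. This gives (i).

For (ii), write $p=p_\sigma$ and $D_\sigma=\{h_1\le c_1,\dots,h_s\le c_s\}$ with $h_i\in\mathrm{co}\,\Phi_k$. The system
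$$g(y)<g(p),\quad h_1(y)<h_1(p),\quad\dots,\quad h_s(y)<h_s(p)$$
has no solution in $B$. By separation in $\mathbb R^{s+1}$ (the convex theorem of the alternative), $p$ minimizes over $B$ some convex combination of $g,h_1,\dots,h_s$. Hence $p\in\pi_B(\mathrm{co}\,\Phi_k)\subset L_k$, and (ii) follows. □

Let $N$ be the nerve of $\mathcal D$. Every lower set meets $M$, so $N$ is also the nerve of the family of traces. By Lemmas 3 and 4, $N$ is locally finite and
$$M\times Q\cong N\times Q. \tag{2}$$

**Lemma 6** *The polyhedron $N$ is the union of a finite or infinite sequence of distinct closed simplices $\Delta_1,\Delta_2,\dots$ such that, for $i\ge2$,*
$$\Lambda_i=\Delta_i\cap(\Delta_1\cup\dots\cup\Delta_{i-1})$$
*is a nonempty contractible subcomplex of the boundary of $\Delta_i$.*

**Proof.** For $p\in M$ let $\sigma(p)=\{D\in\mathcal D\mid p\in D\}$, which is a simplex of $N$. Let $P$ be the set of points $p_\sigma$, where $\sigma$ runs over the simplices of $N$. If $p=p_\sigma$, then $\sigma\subset\sigma(p)$ and $p=p_{\sigma(p)}$. Thus the simplices $|\sigma(p)|$, $p\in P$, are distinct and cover $N$.

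The *rank* of $p\in P$ is the least $k$ with $\sigma(p)\subset\mathcal D_k$. There are finitely many points of each rank. Enumerate $P$ as $p_1,p_2,\dots$ by nondecreasing rank and, within each rank, by nondecreasing value of $g$. Put $\Delta_i=|\sigma(p_i)|$. The point $a=\pi_B(g)$ equals $p_{\sigma(a)}$, and it has rank $1$ by Lemma 5(ii) applied to $\sigma=\emptyset$. Hence $p_1=a$.

We claim that a face $\tau$ of $\sigma(p_i)$ belongs to $\Lambda_i$ if and only if
$$g(p_\tau)<g(p_i). \tag{3}$$
By Lemma 5(ii), the rank of $p_\tau$ is at most that of $p_i$. So (3) implies that $p_\tau$ precedes $p_i$. As $\tau\subset\sigma(p_\tau)$, the face $\tau$ then belongs to $\Lambda_i$.

If (3) fails, then $p_\tau=p_i$. Whenever $\tau\subset\sigma(p_j)$ with $j\ne i$, we have $g(p_\tau)<g(p_j)$, and the preceding argument shows that $i<j$. This proves the claim. In particular, $\Lambda_i$ consists of proper faces of $\Delta_i$.

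Now fix $i\ge2$. By local finiteness there is a cap $E$, with $p_i$ in its interior, whose trace meets only members of $\sigma(p_i)$. Let $\tau$ be a face of $\Lambda_i$ or the empty family. The convex set $D_\tau$ contains $p_i$ and a point where $g<g(p_i)$. The segment between them gives such a point in $D_\tau\cap E$. Hence, for some $c<g(p_i)$, the lower set
$$E'=E\cap\{g\le c\}$$
meets all these finitely many sets $D_\tau$. By (3), it misses $D_\tau$ for the remaining faces $\tau$ of $\sigma(p_i)$.

Thus $\Lambda_i$ is the nerve of the cover of $E'\cap M$ by the sets $E'\cap D\cap M$, $D\in\sigma(p_i)$. By Lemmas 3 and 4, $\Lambda_i\times Q\cong(E'\cap M)\times Q$, and this space is nonempty and contractible. □

The next proof compactifies by an inverse limit, a method used by Chapman and Siebenmann [8].

**Lemma 7** *There is a Z-set $Z\subset Q$ such that $N\times Q\cong Q\setminus Z$.*

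**Proof.** By induction, the polyhedra $\Delta_1\cup\dots\cup\Delta_i$ are contractible. So
$$Y_i=(\Delta_1\cup\dots\cup\Delta_i)\times Q\cong Q.$$
If the sequence is finite, take $Z=\emptyset$. Assume that it is infinite.

For $i\ge2$, both $\Delta_i\times Q$ and $\Lambda_i\times Q$ are Hilbert cubes, and the second is a Z-set of the first. By Theorem 1(iv), this pair is homeomorphic to $(Q\times[0,1],Q\times\{0\})$. Hence there is a retraction $\Delta_i\times Q\to\Lambda_i\times Q$ whose fibres are arcs. Extend it by the identity to a retraction $R_i:Y_i\to Y_{i-1}$, whose fibres are arcs or points. By Theorem 1(iii) and (v), the inverse limit $Y_\infty$ of $(Y_i,R_i)$ is homeomorphic to $Q$.

Let $\rho_i:Y_\infty\to Y_i$ be the projections. Define an injection $\iota:N\times Q\to Y_\infty$ by sending $x$ to the thread which is eventually equal to $x$. It is continuous on each $Y_i$. Since $N$ is locally finite, the increasing sets
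$$U_i=\Big(N\setminus\bigcup_{j>i}\Delta_j\Big)\times Q\subset Y_i$$
are open and cover $N\times Q$. For $x\in U_i$ and $j>i$ we have $R_j^{-1}(x)=\{x\}$. So $\iota$ maps $U_i$ homeomorphically onto the open set $\rho_i^{-1}(U_i)$, with inverse $\rho_i$. Therefore $\iota$ is an open embedding.

The map $\iota\rho_i$ does not change the first $i$ coordinates of a thread. These maps thus converge uniformly to the identity of $Y_\infty$, and $Y_\infty\setminus\iota(N\times Q)$ is a Z-set. □

Lemmas 1, 2 and 7, together with (2), yield our first main result.

**Theorem 2** *If $M$ is a locally compact efficient space, then $M\times Q\cong Q\setminus Z$ for some Z-set $Z\subset Q$, and $M$ is stably convex. In particular, this holds for $M=\mathrm{Min}(A,S)$ whenever (H) is satisfied and $M$ is locally compact, separable and metrizable.*

## 4 Application of projective maps to the construction of efficient point sets

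We turn to the converse. Distance functions are natural objectives on a metric space, as in the Kuratowski embedding. They may be unbounded, however, while the feasible set has to be compact. We make them bounded by a projective change of variables. The classical device of composing with an exponential, which goes back to Fenchel, lets us keep both convexity and monotonicity.

**Lemma 8** *For each integer $k\ge1$ there are a continuous convex function $\theta_k$ on $[0,1]^2$ and a number $b_k>0$ such that*
$$\Psi_k(u,r)=\theta_k(u/r,1/r),\qquad r\ge1,\quad 0\le u\le r,$$
*has the following properties:*

(i) *$\Psi_k(u,r)\le\Psi_k(u',r')$ whenever $u\le u'$ and $r\le r'$;*

(ii) *$\Psi_k(u,r)=\exp(ku+r^2)$ for $r\le k$;*

(iii) *$0<\Psi_k<b_k$, and $\Psi_k(u,r)\to b_k$ uniformly in $u$ as $r\to\infty$.*

**Proof.** Let $q(v,w)=kv/w+1/w^2$ for $0<w\le1$. The matrix $\nabla^2q+\nabla q\,\nabla q^{T}$ has first diagonal entry $k^2/w^2$ and determinant $k^2(2-w^2)/w^6$. Both are positive, so $e^q$ is convex.

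Put $\ell(w)=b_k(1-kw)$, where $b_k/2$ exceeds the maximum of $e^q$ on $[0,1]\times[1/(2k),1]$. Define
$$\theta_k(v,w)=\begin{cases}\max\{e^{q(v,w)},\ell(w)\},& w\ge1/(2k),\\ \ell(w),& w\le1/(2k).\end{cases}$$
Near the line $w=1/(2k)$ this function equals $\ell$. So it is continuous and locally convex, hence convex.

For $r\le2k$ we have $\Psi_k=\max\{\exp(ku+r^2),\ell(1/r)\}\le b_k/2$. For $r\ge2k$ we have $\Psi_k=\ell(1/r)\ge b_k/2$. Properties (i)–(iii) follow from these formulas. □

**Theorem 3** *Let $Y$ be a nonempty locally compact space, and let $r,u_1,u_2,\dots$ be continuous real functions on $Y$. Assume that*

(i) *$r\ge1$, the sublevel sets of $r$ are compact, and $0\le u_n\le r$;*

(ii) *for every ordered pair of distinct points $x,y$ there is $n$ with $u_n(x)<u_n(y)$;*

(iii) *for all $x,y\in Y$ and $s\in[0,1]$ there is $z\in Y$ with $f(z)\le(1-s)f(x)+sf(y)$ for all $f\in\{r,u_1,u_2,\dots\}$.*

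*Then $Y$ is an efficient space.*

**Proof.** Index the coordinates of $Q$ by pairs $(n,k)$, and define $h:Y\to Q$ by
$$h_{n,k}(x)=\Psi_k(u_n(x),r(x))/b_k.$$
By Lemma 8(iii), setting $h(\infty)=(1,1,\dots)$ extends $h$ continuously to the one-point compactification $Y^+$, and $h(\infty)\notin h(Y)$. If $u_n(x)<u_n(y)$, then Lemma 8(ii) gives $h_{n,k}(x)<h_{n,k}(y)$ for large $k$. So distinct points of $Y$ have incomparable images, and $h$ embeds $Y^+$. The set
$$B=(h(Y^+)+\mathbb R_+^{\mathbb N})\cap Q=(h(Y)+\mathbb R_+^{\mathbb N})\cap Q$$
is therefore compact, and $\mathrm{Min}\,B=h(Y)\cong Y$.

It remains to prove that $B$ is convex. Given $x,y\in Y$ and $t\in[0,1]$, put
$$w=\frac{1-t}{r(x)}+\frac t{r(y)},\qquad v_n=(1-t)\frac{u_n(x)}{r(x)}+t\frac{u_n(y)}{r(y)},\qquad s=\frac{t}{w\,r(y)}.$$
Then $s\in[0,1]$, and (iii) gives $z\in Y$ with $r(z)\le1/w$ and $u_n(z)\le v_n/w$ for all $n$. By Lemma 8(i) and the convexity of $\theta_k$,
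$$h_{n,k}(z)\le\frac{\Psi_k(v_n/w,1/w)}{b_k}=\frac{\theta_k(v_n,w)}{b_k}\le(1-t)h_{n,k}(x)+t\,h_{n,k}(y).$$
Hence $B$ is convex. □

A metric space is *proper* if its closed balls are compact. It is *convex in the sense of Takahashi* [19] if for all $x,y$ and $s\in[0,1]$ there is $z$ such that
$$d(e,z)\le(1-s)d(e,x)+s\,d(e,y)\quad\text{for all }e.$$
Every CAT(0) space is convex in this sense.

**Corollary 1** *The following spaces, when nonempty, are efficient spaces:*

(a) *proper metric spaces which are convex in the sense of Takahashi;*

(b) *locally compact convex subsets of $\ell_2$;*

(c) *closed sets of the form $\mathrm{Min}(C,S)$, where $C\subset\mathbb R^m$ is closed and convex, possibly unbounded, and $S$ is a closed convex pointed cone.*

**Proof.** We give the functions required by Theorem 3.

(a) Take a point $e_0$ and a dense sequence $(e_n)$. Put $r=1+d(e_0,\cdot)$ and $u_n=d(e_n,\cdot)/(1+d(e_n,e_0))$.

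(b) Take $(e_n)$ dense in the set $Y$, and put $u_n(x)=\|x-e_n\|/(1+\|e_n\|)$. If $Y$ is compact, let $r(x)=1+\|x\|$.

Otherwise, note that each point of $Y$ has a compact convex neighbourhood in $Y$, and that the convex hull of finitely many of these is compact. So $Y$ is the union of nonempty compact convex sets $K_j$, each lying in the interior of the next relative to $Y$. Put
$$r(x)=1+\|x\|+\sum_j\frac{\mathrm{dist}(x,K_j)}{\mathrm{dist}(K_j,Y\setminus K_{j+1})}.$$
The sum is locally finite. The function $r$ is continuous and convex, and it exceeds $j$ outside $K_{j+1}$.

(c) Put $r(x)=1+\mathrm{dist}(x,-S)$. Let the $u_n$ be the functions $(f-c)^+/(1+|c|)$, where $c$ is rational and $f$ runs over a countable dense set of unit vectors of $S^+$. All these functions are convex and nondecreasing with respect to $S$. They satisfy (ii) and the inequalities in (i).

An unbounded sublevel set of $r|_C$ would have a nonzero recession direction in $-S$, and then $C$ would have no minimal point. So these sublevel sets are compact. Since $\mathrm{Min}(C,S)$ is closed, (i) holds. Each set $C\cap(x-S)$, $x\in C$, is compact too, so it contains a minimal point. This gives (iii). □

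**Remark 2** By (c), Theorem 2 also applies to the closed efficient sets considered by Peleg [17]. By (a), proper spaces which are convex in the sense of Takahashi are stably convex. Compactifications by a Z-set are known under stronger metric assumptions, such as the CAT(0) condition or a conical bicombing (see [3]).

## 5 Application to the classification of efficient point sets

We now combine the two directions and examine the restrictions in Theorem 2.

**Theorem 4** *For a nonempty locally compact separable metrizable space $Y$, the following are equivalent:*

(i) *$Y\times Q\cong\mathrm{Min}(A,S)$ for some $X,S,A$ satisfying (H);*

(ii) *the same holds with $X=\ell_2$, with $A$ compact and convex, and with all the assumptions of [4], Theorem 6;*

(iii) *$Y$ is stably convex;*

(iv) *$Y\times Q\cong Q\setminus Z$ for some Z-set $Z\subset Q$.*

*Moreover, as $M$ runs over the locally compact efficient spaces, the topological types of $M\times Q$ correspond bijectively, through (iv), to the shapes of compact metric spaces, the empty space included.*

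**Proof.** Since $Q\times Q\cong Q$, Theorem 2 gives (i) ⇒ (iv). Lemma 2 gives (iv) ⇒ (iii). Corollary 1(b) and Remark 1 give (iii) ⇒ (ii), and (ii) ⇒ (i) is trivial.

By Theorem 1(vi), the shape of $Z$ and the topological type of $M\times Q$ determine each other. Any compact metric space embeds in a face of $Q$, and so as a Z-set $Z$. Then $M=Q\setminus Z$ is an efficient space by Lemma 2 and Corollary 1(b). The space $M\times Q$ is the complement in $Q\times Q$ of the Z-set $Z\times Q$, which has the shape of $Z$. □

The next corollary shows that stable convexity is stronger than the AR property, and that the factor $Q$ is needed even for manifolds. Related results for convex metrics on manifolds are found in [18] and [1].

**Corollary 2** (a) *A 3-manifold without boundary is an efficient space if and only if it is homeomorphic to $\mathbb R^3$. In particular, the contractible Whitehead manifold [22] is not an efficient space.*

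(b) *For every $n\ge5$, some $n$-manifold without boundary is an efficient space but is not homeomorphic to any convex set.*

**Proof.** (a) The space $\mathbb R^3$ is efficient by Corollary 1. Conversely, let $Y$ be an efficient 3-manifold without boundary. By Theorem 2 and Lemma 2, we may identify $Y\times Q$ with $\Gamma\setminus Z'$. So $Y$ is contractible, and it is irreducible by the Poincaré theorem [15].

Triangulate $Y$. Let $K\subset Y$ be a compact polyhedron, and let $W$ be the closure of the complement of a regular neighbourhood of $K$. The inclusion $W\to Y\setminus K$ is a homotopy equivalence. Fix $c\in\Gamma\setminus Z'$. Since $Z'$ consists of extreme points, the maps $H_t(x)=(1-t)x+tc$ send $\Gamma$ into $\Gamma\setminus Z'$ for $0<t\le1$.

The sets $(W\times Q)\cup Z'$ and $K\times Q$ are compact and disjoint. For small $\varepsilon>0$, the homotopy $(H_t)_{0\le t\le\varepsilon}$ therefore moves $W\times Q$, inside $(Y\setminus K)\times Q$, into a compact subset of the latter. Hence $Y\setminus K$ is homotopy dominated by a finite polyhedron, and its components have finitely generated fundamental groups.

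By Tucker's theorem [20], a connected orientable irreducible open 3-manifold with this property for every $K$ is the interior of a compact manifold. Here that compact manifold is contractible, so it is a ball.

(b) There is a compact contractible PL $n$-manifold whose boundary is not simply connected [16]. Its interior $Y$ is not simply connected at infinity, so $Y\not\cong\mathbb R^n$. Hence $Y$ is not homeomorphic to a convex set. Ancel and Guilbault [2] proved that the interior of any compact contractible PL manifold of dimension at least $5$ carries a complete geodesic CAT($-1$) metric. This metric is proper by the Hopf–Rinow theorem, and Corollary 1(a) applies. □

**Example 1** Local compactness cannot be omitted from Theorem 2. Let $Y\subset\ell_1$ be the union of the segments $[0,e_j]$, where $(e_j)$ is the unit vector basis. Define an embedding $T:Y\to\mathbb R^{\mathbb N}$ by
$$T(y)=(\|y\|,\ \|y-e_1\|,\ \|y-e_2\|,\ \dots).$$
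Since $Y$ is a metric tree, $T(Y)+\mathbb R_+^{\mathbb N}$ is convex. A geodesic between distinct points can be prolonged at either end to some $e_j$, so their images are incomparable.

The closure $A$ of $T(Y)$ is compact. It adds only the points $(s,1+s,1+s,\dots)$, $0<s\le1$, which lie above $T(0)$. So (H) holds and $\mathrm{Min}\,A=T(Y)$.

Suppose that $Y\times Q$ is identified with a convex set $C\subset\ell_2$. Some point of $C$ has a compact neighbourhood in $C$. Homotheties centred there show that bounded subsets of $C$ are totally bounded.

The set $E=\{0\}\times Q$ is compact. For small $\varepsilon>0$, the points $(\varepsilon e_j,0)$, $j\ge1$, therefore form a bounded subset of $C$. This subset is closed in $C$ and misses $E$, so its distance $\delta$ from $E$ is positive. Two of its points are less than $\delta$ apart, and the segment joining them misses $E$. This is impossible, because they lie in different components of $C\setminus E$.

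Finally, we show that under (H) the nonempty shapes in Theorem 4 require an infinite-dimensional space.

**Theorem 5** *Assume (H) with $\dim X<\infty$. If $M=\mathrm{Min}(A,S)$ is locally compact, then it is compact.*

**Proof.** Replacing $A$ by its convex hull does not change $M$. We argue by induction on $\dim A$. After a translation and restriction to a subspace, we may assume that $A$ has interior points. If $S=\{0\}$, then $M=A$, so assume $S\neq\{0\}$. For each $m\in M$, separating $\mathrm{int}\,A$ from $m-S$ gives a unit functional $f_m\in S^+$ which attains its minimum over $A$ at $m$.

By local compactness, $R=\overline M\setminus M$ is closed. Suppose that $z\in R$, and take $m_j\in M$ with $m_j\to z$ and $f_{m_j}\to f$. The face $F$ on which $f$ attains its minimum $\mu$ over $A$ contains $z$, and $\dim F<\dim A$. The nonempty set $\mathrm{Min}(F,S)=M\cap F$ is locally compact, hence compact by induction.

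For $\varepsilon>0$ the set
$$M\cap\{f\le\mu+\varepsilon\}=\mathrm{Min}(A\cap\{f\le\mu+\varepsilon\},S)$$
is connected by [4], Theorem 4. The closures of these sets are nested continua, so their intersection $\overline M\cap F$ is connected. But it is the disjoint union of the nonempty closed sets $M\cap F$ and $R\cap F$. This contradiction shows that $R=\emptyset$. □
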